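\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Utility maximization with non-concave technology:\\
existence by pointwise convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the infinite horizon growth problem studied by Bartaloni (2014).
Capital must remain non-negative and consumption is only locally integrable.
Production is increasing and not concave, with bounded derivative. Utility is
strictly concave and satisfies the Inada conditions and a growth restriction
tied to the discount rate.

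Under the assumptions of that paper, we give a short proof that a locally
bounded optimal control exists for every initial capital $k_0\geq0$. No weak
topology is used. The best step control with a given small mesh is nearly
optimal, and its discounted marginal utility is non-increasing along the grid.
Helly's theorem therefore makes a sequence of these controls converge
pointwise, and the limit is optimal. We also recover the qualitative properties
of the value function, and the fact that it is a continuous viscosity solution
of the Hamilton-Jacobi-Bellman equation.
\end{abstract}

\tableofcontents

\section{Introduction}

In the growth model of Ramsey (1928), a planner divides output between
consumption and investment so as to maximize total utility. Skiba (1978) and
Askenazy - Le Van (1999) studied versions in which returns to capital increase
over some range. The admissible controls then need not form a convex set. If
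consumption is also unbounded, even the existence of an optimum requires care.

General existence theorems for growth problems were given, among others, by
Chichilnisky (1981), Balder (1983) and d'Albis - Gourdel - Le Van (2008).
Balder's theorem and its extension by Besov (2017) assume that the derivatives
of the states are uniformly integrable on bounded intervals. This fails here,
because a fixed amount of capital can be consumed in an arbitrarily short time.

For the present model, Bartaloni (2014) proved that a locally bounded optimal
control exists, and went on to study the value function; see also
Acquistapace - Bartaloni (2017) and, for a related model, Bartaloni (2016).
His proof truncates a maximizing sequence by a quantitative localization lemma.
It then uses the Dunford-Pettis theorem and a diagonal procedure twice, for the
controls and for their utilities, and compares the two weak limits at Lebesgue
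points. Akao - Ishii - Kamihigashi - Nishimura (2019) also prove existence in a
non-concave Ramsey model without a bound on the controls. Only the abstract of
their paper was available to us, so we make no detailed comparison with their
proof.

We prove Bartaloni's theorem by choosing a maximizing sequence that converges
pointwise. Since production is increasing, consumption can always be postponed
without violating the state constraint. The three steps of the proof are as
follows.

1. Averaging a control over intervals of length $h$ and delaying it by $h$ costs
at most a factor $e^{-2\rho h}$ in utility, where $\rho$ is the discount rate.
So the best step control is nearly optimal.

2. The best step control gains nothing by postponing consumption from one
interval to the next. So its discounted marginal utility is non-increasing.

3. By Helly's theorem, these monotone functions converge pointwise along a
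sequence $h\to0$, and so do the controls.

The limit inherits the monotonicity. Hence it is locally bounded, with no
localization lemma, and it has a right limit at time $0$, which reduces the
viscosity property to a first order expansion. Besides Helly's theorem, we use
only the inequalities of Gronwall and Jensen and the convergence theorems for
integrals.

The ingredients have precedents. Postponement is the idea behind Bartaloni's
localization lemma, and the waiting argument in Theorem \ref{further}, iii) is
his. The monotonicity in Step 2 is an inequality form of Ramsey's rule, familiar
from problems with borrowing constraints, as in He - Pag\`es (1993). Drawing
compactness from the necessary conditions of approximating problems is also a
known strategy; see Clarke (1993). What we add is their combination into a short
proof for this model.

Section 2 fixes the model and Section 3 contains three lemmas. Section 4 gives
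the limits of the value function. Section 5 proves the existence theorem, using
only Sections 2 and 3. The last two sections deal with the regularity of the
value function and with dynamic programming.

\section{The model}

\subsection{Qualitative description}

A stock of capital $k$ yields output at rate $F(k)$. The planner consumes at
rate $c\geq0$, receives utility $u(c)$, and invests the difference $F(k)-c$.
Investment may be negative, but capital may not.

\subsection{Quantitative description}

The following assumptions are those of \cite{B14}. They hold throughout.

\begin{defn}\label{defF}
The production function $F\in\mathcal C^1(\mathbb R)$ satisfies $F(0)=0$,
$F'>0$ and $L:=\lim_{x\to+\infty}F'(x)>0$. For some
$0<\underline k<\overline k$, it is concave on $[0,\underline k]$ and on
$[\overline k,+\infty)$, and convex on $[\underline k,\overline k]$. For
$k_0\geq0$ and $c\in L^1_{loc}([0,+\infty))$, the state $k=k(\cdot;k_0,c)$ is
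the solution of
\begin{equation}\label{state}
k(t)=k_0+\int_0^t\bigl[F(k(s))-c(s)\bigr]\dd s,\qquad t\geq0 .
\end{equation}
\end{defn}

\begin{defn}\label{defU}
Let $\rho>0$. The utility function
$u\in\mathcal C^0([0,+\infty))\cap\mathcal C^2((0,+\infty))$ is strictly
increasing, strictly concave and unbounded, with $u(0)=0$, $u'(0^+)=+\infty$ and
$u'(+\infty)=0$. Moreover, for some $\epsilon_0>0$,
\[
\lim_{t\to+\infty}e^{(\epsilon_0-\rho)t}u\bigl(e^{(L+\epsilon_0)t}\bigr)=0 .
\]
The admissible controls, the utility functional and the value function are
\begin{gather*}
\Lambda(k_0):=\bigl\{c\in L^1_{loc}([0,+\infty)):\ c\geq0\text{ a.e.},\
k(\cdot;k_0,c)\geq0\bigr\},\\
U(c):=\int_0^{+\infty}e^{-\rho t}u(c(t))\dd t,\qquad
V(k_0):=\sup_{c\in\Lambda(k_0)}U(c).
\end{gather*}
A control $c\in\Lambda(k_0)$ is \emph{optimal at $k_0$} if $U(c)=V(k_0)$.
\end{defn}

\begin{rem}\label{data}
The limit $L$ is finite, so $M:=\sup_{[0,+\infty)}F'<+\infty$. Admissibility
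depends only on the values of $F$ on $[0,+\infty)$, so we redefine $F:=0$ on
$(-\infty,0)$. Then $F$ is non-decreasing and $M$-Lipschitz on $\mathbb R$, and
\eqref{state} has a unique global solution.

Set $a:=L+\epsilon_0$ and choose $b\geq0$ such that $F(x)\leq ax+b$ for
$x\geq0$. We write
\[
B=B(k_0):=k_0+b/a,\qquad g(t):=e^{-\rho t}u(e^{at}).
\]
The function $g$ is bounded, integrable on $[0,+\infty)$, and tends to $0$ at
infinity. The ratio $u(y)/y$ is non-increasing and tends to $0$ at infinity.
With $u'(0):=+\infty$, the map $u'$ is a decreasing homeomorphism of
$[0,+\infty]$ onto itself. The concave-convex-concave shape of $F$ will not be
used again.
\end{rem}

\section{Preliminary results}

The first lemma says that a plan which is feasible when capital may be thrown
away is admissible.

\begin{lem}\label{comparison}
Let $k_0\geq0$, let $c\geq0$ be locally integrable, and let $x\geq0$ be a
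measurable, locally bounded function such that
\begin{equation}\label{sub}
x(t)\leq k_0+\int_0^t\bigl[F(x(s))-c(s)\bigr]\dd s\qquad\forall t\geq0 .
\end{equation}
Then $c\in\Lambda(k_0)$. In particular, if $c\in\Lambda(k_0)$, $k_1\geq k_0$ and
$\tilde c\geq0$ is measurable, then
\begin{equation}\label{postpone}
\int_0^t\tilde c\leq k_1-k_0+\int_0^tc\quad\forall t\geq0
\qquad\Longrightarrow\qquad\tilde c\in\Lambda(k_1).
\end{equation}
\end{lem}

\begin{proof}
Let $k:=k(\cdot;k_0,c)$. Subtract \eqref{state} from \eqref{sub}. Since $F$ is
non-decreasing and $M$-Lipschitz, we get $(x-k)^+(t)\leq M\int_0^t(x-k)^+$.
Gronwall's inequality gives $k\geq x\geq0$. For \eqref{postpone}, apply this to
$k_1$ and $\tilde c$, with $x:=k(\cdot;k_0,c)$.
\end{proof}

The constant control $F(k_0)$ keeps the state at $k_0$, so it is admissible. By
\eqref{postpone}, the null control is admissible too, the sets $\Lambda(k_0)$
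increase with $k_0$, and $V$ is non-decreasing.

\begin{lem}\label{bounds}
Let $c\in\Lambda(k_0)$. For $\lambda\geq1$ set
$c^\lambda(t):=\min\{c(t),\lambda e^{at}\}$ and
$\eta(\lambda):=\sup_{t\geq0}e^{-\rho t}u(\lambda e^{at})/\lambda$. Then:

i) $e^{-at}k(t;k_0,c)+\int_0^te^{-as}c(s)\dd s\leq B$ for every $t\geq0$;

ii) $e^{-\rho t}u(c^\lambda(t))\leq\lambda g(t)$, and $\eta(\lambda)$ is finite
and tends to $0$ as $\lambda\to+\infty$;

iii) $U(c)\leq U(c^\lambda)+\eta(\lambda)B$.

\noindent Consequently
\begin{equation}\label{finite}
V(k_0)\leq\lambda\|g\|_{L^1}+\eta(\lambda)B(k_0)<+\infty .
\end{equation}
\end{lem}

\begin{proof}
i) Integrate
$\frac{\mathrm d}{\mathrm dt}(e^{-at}k)=e^{-at}(F(k)-ak-c)\leq e^{-at}(b-c)$.

ii) Since $u(y)/y$ is non-increasing,
$e^{-\rho t}u(\lambda e^{at})\leq\lambda g(t)$. This gives the first claim, and
also
\[
\eta(\lambda)\leq\max\Bigl\{u(\lambda e^{aT})/\lambda,\ \sup_{t\geq T}g(t)\Bigr\}
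\qquad\forall T>0 .
\]
Let $\lambda\to+\infty$ and then $T\to+\infty$.

iii) Where $c(t)>\lambda e^{at}$, the monotonicity of $u(y)/y$ gives
$e^{-\rho t}u(c(t))\leq\eta(\lambda)e^{-at}c(t)$. Elsewhere $c=c^\lambda$.
Integrate and use i).
\end{proof}

\begin{lem}\label{closure}
Let $c_n\in\Lambda(k_0)$ converge almost everywhere to a function $c$ with
values in $[0,+\infty]$. Then $c\in\Lambda(k_0)$ and
$\limsup_nU(c_n)\leq U(c)$.
\end{lem}

\begin{proof}
By Lemma \ref{bounds}, i) and Fatou's lemma, $c$ is locally integrable. Let
$k_n:=k(\cdot;k_0,c_n)$ and $x:=\limsup_nk_n$, so that $0\leq x(t)\leq Be^{at}$.
On $[0,t]$ the functions $F(k_n)-c_n$ are bounded above by $F(Be^{at})$. Their
upper limit is $F(x)-c$ almost everywhere, because $F$ is continuous and
non-decreasing. Fatou's lemma for upper limits, applied to \eqref{state}, gives
\eqref{sub}. Hence $c\in\Lambda(k_0)$.

By Lemma \ref{bounds}, ii) and dominated convergence,
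$U(c_n^\lambda)\to U(c^\lambda)\leq U(c)$. So by iii),
$\limsup_nU(c_n)\leq U(c)+\eta(\lambda)B$. Let $\lambda\to+\infty$.
\end{proof}

\section{Basic qualitative properties of the value function}

\begin{thm}\label{basic}
The value function is finite and satisfies
\[
i)\ \lim_{k\to+\infty}V(k)=+\infty,\qquad
ii)\ \lim_{k\to+\infty}\frac{V(k)}{k}=0,\qquad
iii)\ \lim_{k\to0}V(k)=V(0)=0 .
\]
\end{thm}

\begin{proof}
i) The constant control $F(k)$ gives $V(k)\geq u(F(k))/\rho\to+\infty$.

ii) By \eqref{finite}, $V$ is finite and
$\limsup_{k\to+\infty}V(k)/k\leq\eta(\lambda)$ for every $\lambda\geq1$.

iii) Choose $c_n\in\Lambda(2^{-n})\subseteq\Lambda(1)$ with
$U(c_n)\geq V(2^{-n})-2^{-n}$. Since $F(x)\leq Mx$ for $x\geq0$, Lemma
\ref{bounds}, i) also holds with $(M,0)$ in place of $(a,b)$. Thus
$\int_0^{+\infty}e^{-Mt}c_n\dd t\leq2^{-n}$. Summing over $n$ shows that
$c_n\to0$ almost everywhere, so $V(2^{-n})\to0$ by Lemma \ref{closure}. Finally,
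$V$ is non-negative and non-decreasing.
\end{proof}

\section{Existence of the optimal control}

We use Helly's selection theorem \cite[Ch.~VIII]{Nat} in the following form:
\emph{every sequence of non-increasing functions from $[0,+\infty)$ to
$[0,+\infty]$ has a subsequence that converges in $[0,+\infty]$ at every point.}
This is the usual statement for uniformly bounded monotone functions, applied
after composing with $\arctan$.

\begin{thm}\label{main}
For every $k_0\geq0$ there is an optimal control
$c^*:[0,+\infty)\to[0,+\infty)$ such that $t\mapsto e^{-\rho t}u'(c^*(t))$ is
non-increasing. This control is bounded on every bounded interval and has a
finite right limit at $0$.
\end{thm}

\begin{proof}
For $h>0$ let $I_j:=[jh,(j+1)h)$, $j=0,1,\dots$, and let $\Lambda_h$ be the set
of controls in $\Lambda(k_0)$ that are constant on each $I_j$.

\medskip\noindent
\textbf{\emph{Step 1.}} \emph{There is a control $c_h$ that maximizes $U$ over
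$\Lambda_h$, and}
\begin{equation}\label{near}
U(c_h)\geq e^{-2\rho h}V(k_0).
\end{equation}
For each $j$, the values on $I_j$ of the controls in $\Lambda_h$ are bounded, by
Lemma \ref{bounds}, i). So a maximizing sequence in $\Lambda_h$ has a pointwise
convergent subsequence. By Lemma \ref{closure}, its limit $c_h$ is a maximizer.

Given $c\in\Lambda(k_0)$, let $\tilde c:=0$ on $I_0$ and
$\tilde c:=\frac1h\int_{I_j}c$ on $I_{j+1}$. For $t\in I_j$ we have
$\int_0^t\tilde c\leq\int_0^{jh}c\leq\int_0^tc$, so $\tilde c\in\Lambda_h$ by
\eqref{postpone}. By Jensen's inequality,
\[
\int_{I_{j+1}}e^{-\rho t}u(\tilde c)\dd t
\geq e^{-\rho(j+2)h}\int_{I_j}u(c)\dd t
\geq e^{-2\rho h}\int_{I_j}e^{-\rho t}u(c)\dd t .
\]
Summing over $j$ gives $U(c_h)\geq U(\tilde c)\geq e^{-2\rho h}U(c)$, which
proves \eqref{near}.

\medskip\noindent
\textbf{\emph{Step 2.}} \emph{The function
$q_h(t):=e^{-\rho h\lfloor t/h\rfloor}u'(c_h(t))$ is non-increasing.}

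Let $y_j$ be the value of $c_h$ on $I_j$. We must show that
$e^{-\rho h}u'(y_{j+1})\leq u'(y_j)$. If $y_j=0$, the right side is $+\infty$.
Otherwise take $0<\delta<y_j$ and replace $(y_j,y_{j+1})$ by
$(y_j-\delta,y_{j+1}+\delta)$. The new control belongs to $\Lambda_h$ by
\eqref{postpone}, so it is no better than $c_h$. That is,
\[
e^{-\rho h}\bigl[u(y_{j+1}+\delta)-u(y_{j+1})\bigr]\leq u(y_j)-u(y_j-\delta).
\]
Divide by $\delta$ and let $\delta\to0$.

\medskip\noindent
\textbf{\emph{Step 3.}} \emph{Passage to the limit.}

By Helly's theorem, along some sequence $h_n\to0$ the functions $q_{h_n}$
converge pointwise to a non-increasing function
$q:[0,+\infty)\to[0,+\infty]$. Since $u'$ is a homeomorphism of $[0,+\infty]$,
\[
c_{h_n}(t)\longrightarrow c^*(t):=(u')^{-1}\bigl(e^{\rho t}q(t)\bigr)
\qquad\forall t\geq0 .
\]
By Lemma \ref{closure} and \eqref{near}, $c^*$ is admissible and optimal at
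$k_0$. Being finite almost everywhere, it forces $q>0$ almost everywhere, and
hence everywhere by monotonicity. Therefore
$c^*\leq(u')^{-1}(q(T))<+\infty$ on each $[0,T]$. The right limit at $0$ exists
because $q$ is monotone.
\end{proof}

\section{Further properties of the value function}

\begin{thm}\label{further}
The value function has the following properties.

i) It is continuous and strictly increasing on $[0,+\infty)$.

ii) For every $R>0$ there is $C(R)>0$ such that $V(y)-V(x)\geq C(R)(y-x)$
whenever $0\leq x<y\leq R$.

iii) It is Lipschitz-continuous on $[\alpha,+\infty)$ for every $\alpha>0$.
\end{thm}

\begin{proof}
Part i) follows from ii), iii) and Theorem \ref{basic}, iii).

ii) Let $c\in\Lambda(x)$ and $\delta:=y-x$. By \eqref{postpone},
$c+\delta\chi_{[0,1]}\in\Lambda(y)$. By Lemma \ref{bounds}, i), we have
$c\leq K:=2e^aB(R)$ on a subset of $[0,1]$ of measure at least $1/2$. On that
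set $u(c+\delta)-u(c)\geq\delta u'(K+R)$. Hence
\[
V(y)\geq U(c)+\tfrac12e^{-\rho}u'(K+R)\,\delta ,
\]
and we take the supremum over $c$.

iii) Let $\alpha\leq x<y\leq2x$. With no consumption, the state goes from $x$ to
$y$ in a time $\tau\leq(y-x)/F(x)$. Continuing with an optimal control at $y$
gives $V(x)\geq e^{-\rho\tau}V(y)\geq(1-\rho\tau)V(y)$. Thus
\[
0\leq V(y)-V(x)\leq\rho\,\frac{V(2x)}{F(x)}\,(y-x).
\]
The ratio $V(2x)/F(x)$ is bounded on $[\alpha,+\infty)$, by Theorem \ref{basic},
ii) and because $F(x)/x\to L>0$. The restriction $y\leq2x$ is removed by
subdividing $[x,y]$.
\end{proof}

\section{Dynamic Programming}

For $c\in\Lambda(k_0)$ and $\tau>0$ set
\[
W(c,\tau):=\int_0^\tau e^{-\rho t}u(c(t))\dd t
+e^{-\rho\tau}V\bigl(k(\tau;k_0,c)\bigr).
\]

\begin{thm}[Dynamic Programming Principle]\label{dpp}
For all $k_0\geq0$ and $\tau>0$,
\[
V(k_0)=\max_{c\in\Lambda(k_0)}W(c,\tau).
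\]
A control $c\in\Lambda(k_0)$ is optimal if and only if $W(c,\tau)=V(k_0)$ for
every $\tau>0$. In that case $c(\cdot+\tau)$ is optimal at $k(\tau;k_0,c)$.
\end{thm}

\begin{proof}
Let $\hat c_\tau$ follow $c$ up to time $\tau$, and then an optimal control at
$k(\tau;k_0,c)$. By uniqueness for \eqref{state}, $\hat c_\tau\in\Lambda(k_0)$
and $c(\cdot+\tau)\in\Lambda(k(\tau;k_0,c))$. Hence
\[
U(c)\leq W(c,\tau)=U(\hat c_\tau)\leq V(k_0).
\]
If $c$ is optimal, equality holds throughout, and the first equality says that
$c(\cdot+\tau)$ is optimal. Conversely, suppose that every $\hat c_\tau$ is
optimal. Since $\hat c_n\to c$ pointwise, $c$ is optimal by Lemma \ref{closure}.
\end{proof}

\begin{rem}
If $k_0>0$, the control of Theorem \ref{main} is strictly positive on
$(0,+\infty)$. Otherwise, by the monotonicity of $q$, it vanishes on some
$[0,\tau]$, so that $W(0,\tau)=V(k_0)$. For small $\delta>0$ the control
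$\delta\chi_{[0,\tau]}$ is admissible by \eqref{postpone}, and it changes
$k(\tau)$ by $O(\delta)$ by Gronwall's inequality. By Theorem \ref{further},
iii), it raises $W$ by at least $\tau e^{-\rho\tau}u(\delta)-O(\delta)$. This is
positive for small $\delta$, which contradicts Theorem \ref{dpp}.
\end{rem}

\begin{defn}
For $k\geq0$ and $p>0$, the Hamiltonian is
\[
H(k,p):=-\sup_{y\geq0}\bigl\{[F(k)-y]\,p+u(y)\bigr\}.
\]
It is finite because $u(y)/y\to0$. A continuous function $v$ is a
\emph{viscosity subsolution} [\emph{supersolution}] of
\begin{equation}\label{hjb}
\rho v(k)+H(k,v'(k))=0,\qquad k>0,
\end{equation}
if $\rho v(k_0)+H(k_0,\varphi'(k_0))\leq0$ $[\geq0]$ whenever
$\varphi\in\mathcal C^1((0,+\infty))$ and $k_0>0$ is a local maximum [minimum]
point of $v-\varphi$. It is a \emph{viscosity solution} if it is both.
\end{defn}

For $v=V$, Theorem \ref{further}, ii) gives $\varphi'(k_0)>0$ at all such
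points: use right difference quotients at a maximum and left ones at a minimum.
So $H$ is evaluated only on its domain.

\begin{prop}
The value function is a viscosity solution of \eqref{hjb}. If it is of class
$\mathcal C^1$ on $(0,+\infty)$, it is a classical solution.
\end{prop}

\begin{proof}
Let $k_0>0$ be a local extremum point of $V-\varphi$. We may assume
$\varphi(k_0)=V(k_0)$. If $c\in\Lambda(k_0)$ has a finite right limit $y$ at
$0$, its state satisfies $k(\tau)=k_0+\tau[F(k_0)-y]+o(\tau)$. Hence, as
$\tau\to0^+$,
\begin{multline}\label{expansion}
\frac1\tau\Bigl[\int_0^\tau e^{-\rho t}u(c)\dd t
+e^{-\rho\tau}\varphi(k(\tau))-V(k_0)\Bigr]\\
\longrightarrow\ u(y)+[F(k_0)-y]\,\varphi'(k_0)-\rho V(k_0).
\end{multline}

At a local minimum, $\varphi\leq V$ near $k_0$. For small $\tau$ the bracket on
the left is then at most $W(c,\tau)-V(k_0)\leq0$. Every $y\geq0$ can occur,
since $y\chi_{[0,\delta]}\in\Lambda(k_0)$ when $y\delta\leq k_0$, by
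\eqref{postpone}. Taking the supremum over $y$ in \eqref{expansion} gives
$\rho V(k_0)+H(k_0,\varphi'(k_0))\geq0$.

At a local maximum, $\varphi\geq V$ near $k_0$. Take $c=c^*$ from Theorem
\ref{main}. For small $\tau$ the bracket is at least $W(c^*,\tau)-V(k_0)=0$. So
the limit in \eqref{expansion} is non-negative, and
$\rho V(k_0)+H(k_0,\varphi'(k_0))\leq0$.

For the last claim take $\varphi=V$.
\end{proof}

\end{document}
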